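# One False Observation Makes Planning Hard: Memory Pruning and the Complexity of State-Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) agents can be defeated by an attacker who alters only a few well-timed observations. Computing an optimal defense against observation attacks is known to be hard, but the standard argument lets the attacker hide the state at every step. We study state-adversarial Markov decision processes (SA-MDPs) in which at most $k$ observations per episode are false. We prove that a single false observation already makes it PSPACE-complete to approximate the robust value to inverse-polynomial accuracy. We then give a quasi-polynomial approximation scheme. It prunes the agent's memory in small random steps and finds an $\varepsilon$-optimal robust policy in time $n^{O((k/\varepsilon)\log(H/\varepsilon))}$, where $n$ is the instance size and $H$ the horizon. Finally, under the Exponential Time Hypothesis, no $n^{o(\log n)}$-time algorithm exists for $k=4$ and a fixed small $\varepsilon$. The worst-case cost of defending against a constant number of false observations, to constant accuracy, is therefore $n^{\Theta(\log n)}$.

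## 1 Introduction

An attacker who controls what an RL agent sees need not act often. Perturbations at a small fraction of the steps can do as much damage as perturbations at all of them (Lin et al., 2017; Kos and Song, 2017). Such attacks are modeled by SA-MDPs (Zhang et al., 2020) with a budget on the number of perturbed steps.

The attacker's problem in this model is an ordinary MDP. The defender's problem is much less well understood. With an unlimited budget it contains planning in partially observable MDPs (POMDPs), and McMahan et al. (2024) show that optimal defense is NP-hard. Their polynomial-time cases are those in which the agent keeps seeing the true state. This leaves a basic question: **can an optimal defense be computed efficiently when almost every observation is true?** The general-purpose methods that we know take time exponential in the horizon or in the number of states, even for one false observation.

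Our algorithm has a parallel in Pedley et al. (2025). They note that deleting weights moves a robustness certificate in one direction only. They charge the damage from deletion separately, in a three-term regret bound, and they recommend many small pruning steps over one large step.

We also prune in small steps, but what we prune is the agent's memory. A robust policy is certified by a vector of guarantees, with one entry for every state that the agent might really be in. Deleting all entries except those of the displayed state relaxes the planning problem and collapses its dimension. An attacker could exploit a deletion made at a known time. If the agent instead deletes with a small probability $\delta$ at every step, an attacker with $k$ false observations gains at most $k\delta$, however long the episode is.

**Our contributions.**

- *Approximation scheme:* We prove a three-term regret bound for memory pruning. It gives a quasi-polynomial algorithm whenever $k/\varepsilon$ is polylogarithmic.
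- *Hardness of one false observation:* For $k=1$, approximation to inverse-polynomial accuracy is PSPACE-complete, even with four actions and $\ell_\infty$ perturbation balls.
- *Optimality:* Under the Exponential Time Hypothesis (ETH), the logarithm in the exponent is necessary for constant budget and accuracy.

## 2 Related work

### 2.1 Attacks and defenses in RL

**Observation attacks.** Zhang et al. (2020) introduced SA-MDPs and showed that optimal defenses may have to randomize. Zhang et al. (2021) observed that defending against a fixed attacker is a POMDP, which motivates policies with memory. Kumar et al. (2022) certify a given smoothed policy against a perturbation budget shared across an episode. The closest complexity result is that of McMahan et al. (2024). We have not found an earlier treatment of the complexity of optimal defense under a budget.

**Attacks on transitions.** Mannor et al. (2012) allow a bounded number of deviations in the model parameters. When the agent observes these deviations, adding a counter to the state makes the problem tractable. Suilen and Pérez (2026) classify the complexity of robust MDPs with uncertain transitions. In our setting the counter is hidden from the agent.

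### 2.2 Planning with hidden state

**Complexity.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis, 1987). For observable POMDPs, Golowich et al. (2023) give a quasi-polynomial algorithm based on short memory, together with an ETH lower bound. Liu and Zhang (2023) extend that approach to games in which the common beliefs do not depend on the players' strategies. Here the agent's belief does depend on the attacker's strategy, so these arguments do not apply.

**Tools.** Our model is a one-sided partially observable stochastic game (Horák et al., 2023). We use value vectors (Smallwood and Sondik, 1973), promised continuation values (Abreu et al., 1990), and the sequence form (Koller et al., 1996). The ETH reduction uses self-correction in the manner of Blum et al. (1993). It also groups variables into square-root-size blocks, as in Aaronson et al. (2014).

### 2.3 Pruning

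Pedley et al. (2025) study weight pruning in SA-MDPs and do not consider the complexity of planning. We share their theme of pruning in small steps, but use none of their theorems. Cutting a problem at random places to obtain small pieces is also the principle behind the shifting technique of Baker (1994). Our cuts must in addition be unpredictable to the attacker.

## 3 Robust Planning in SA-MDPs

### 3.1 Setting

An SA-MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transitions $P$, rewards $r(s,a)\ge0$, and a horizon $H$. Each state has a perturbation set $B(s)\subseteq\mathcal S$ containing $s$. The start state $s_1$ has $B(s_1)=\{s_1\}$.

Rewards are normalized so that every feasible path of at most $H$ steps, from any state, earns at most $1$. Per-step rewards in $[0,1]$ satisfy this after division by $H$. We write $n$ for the bit size of the instance, with $H$ in unary.

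At step $t$ the adversary displays some $o_t\in B(s_t)$. It knows the policy, the current state and the entire past. A display $o_t\ne s_t$ is a **lie**, and the adversary may tell at most $k\le H$ lies.

The agent draws $a_t$ from $\pi(\cdot\mid h)$, where $h=(o_1,a_1,\dots,o_t)$ is the displayed history. It sees neither the rewards nor which displays are lies. Let $J_k(\pi)$ be its expected total reward against the worst adversary, and let
$$V_k=\max_\pi J_k(\pi).$$
A controller with private random memory induces a policy of this form. The case $k=0$ is an MDP, and $k=H$ is the unbudgeted problem.

**Certificates.** Fix $\pi$ and a displayed history $h$. Let $\alpha_h(s,j)$ be the worst-case reward still to come if the true state is $s$ and $j$ lies remain. Put $B_0(s)=\{s\}$, and $B_j(s)=B(s)$ for $j\ge1$. Backward induction on the adversary's choices gives
$$
\alpha_h(s,j)=\sum_a\pi(a\mid h)\Big[r(s,a)+\sum_{s'}P(s'\mid s,a)\min_{o\in B_j(s')}\alpha_{hao}\big(s',\,j-\mathbf 1[o\ne s']\big)\Big], \tag{1}
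$$
with $\alpha=0$ after step $H$. All entries lie in $[0,1]$, and $J_k(\pi)=\alpha_{s_1}(s_1,k)$.

### 3.2 Memory pruning

The vector $\alpha_h$ has $|\mathcal S|(k+1)$ entries, so dynamic programming over such vectors takes exponential time. A **cut** keeps only the $k+1$ entries of the displayed state, rounded to multiples of $\eta$, and forgets the history.

Our controller cuts with probability $\delta$ after each display. It is forced to cut when $L$ steps have passed since the last cut. Its behavior between cuts is given by a linear program (Appendix A).

**Theorem 3.1 (Regret under memory pruning).** *Let $k\ge1$ and $L\ge2$. Let $1/\delta$ and $1/\eta$ be integers with $H\eta\le1/2$. Algorithm 1 returns a controller $\hat\pi$ and a number $\hat V$ such that both $V_k-J_k(\hat\pi)$ and $|V_k-\hat V|$ are at most*
$$
\underbrace{H\eta}_{\text{rounding}}+\underbrace{k\delta}_{\text{random cuts}}+\underbrace{H(1-\delta)^{L-1}}_{\text{forced cuts}}.
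$$
*In particular, for $0<\varepsilon\le1/2$, an $\varepsilon$-optimal robust policy and an $\varepsilon$-approximation of $V_k$ can be computed in time $n^{O((k/\varepsilon)\log(H/\varepsilon))}$.*

**Interpretation.** The entries of the displayed state are used at every truthful step, so their rounding errors accumulate over the horizon. There are only $k+1$ of them, and we can afford to store them accurately. The other entries are numerous, but each use of one costs the adversary a lie. The price of deleting them therefore scales with $k$ instead of $H$.

### 3.3 Limits on efficient defense

The exponent in Theorem 3.1 depends on $1/\varepsilon$. The next result shows that time polynomial in $n$ and $1/\varepsilon$ is impossible unless P = PSPACE.

**Theorem 3.2 (One lie is PSPACE-complete).** *Given an SA-MDP, a budget $k$, and rationals $\theta$ and $\varepsilon>0$, distinguishing $V_k\ge\theta$ from $V_k\le\theta-\varepsilon$ is in PSPACE. The problem is PSPACE-hard for $k=1$, four actions and $\varepsilon=1/\mathrm{poly}(n)$. This holds even when the states are points of $\mathbb R^{O(\log n)}$ and $B(s)=\{s'\in\mathcal S:\|s'-s\|_\infty\le1\}$.*

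The difficulty is that the agent cannot tell whether the lie has been spent. In some states it can place a bet that pays off exactly when the lie has been spent. The threat of a lie ties the bets planned for one step to those planned for the next. The plan is thereby forced to carry a whole truth assignment through time, although the state holds only logarithmically many bits.

**Tightness of the bound.** For constant $k$ and $\varepsilon$, Theorem 3.1 gives time $n^{O(\log n)}$. ETH (Impagliazzo and Paturi, 2001) rules out deciding 3-SAT on $N$ variables in time $2^{o(N)}$.

**Theorem 3.3 (Quasi-polynomial time is necessary).** *There is an absolute constant $\varepsilon_0>0$ such that, under ETH, no algorithm approximates $V_4$ within $\varepsilon_0$ in time $n^{o(\log n)}$.*

## 4 Conclusion and Future Work

Sparse observation attacks are harder to defend against than their budget suggests: one lie separates a polynomial-time problem from a PSPACE-complete one. A small budget does help at moderate accuracy, because it lets the agent forget gradually. For constant budget and accuracy, the resulting quasi-polynomial running time is optimal under ETH.

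**Limitations and Future Work.** Our results concern known tabular models and agents that do not observe rewards during an episode. We have not shown that the factor $k/\varepsilon$ in the exponent is optimal. Theorem 3.3 uses four lies and perturbation sets that are not norm balls. A polynomial-time approximation scheme for $k\le3$ remains possible.

# Appendices

## A Algorithm

Let $\mathcal G=(\eta\mathbb Z\cap[-1,1])^{\{0,\dots,k\}}$. For each step $t$ and state $s$ we compute a set $Y_t(s)\subseteq\mathcal G$ of promises. The entry $y_j$ is the reward promised after a cut at state $s$ when $j$ lies remain.

**The block program.** Suppose that the sets for steps after $t$ are known. A *node* is a sequence $g=(a_t,o_{t+1},\dots,a_{t+i-1},o_{t+i})$ with $0\le i\le L-1$ and $t+i\le H$. Its time is $t_g=t+i$. The root is the empty sequence $\varnothing$. Put $\delta_g=1$ if $i=L-1$, and $\delta_g=\delta$ otherwise.

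The program $\mathrm{LP}(t,s,y)$ has nonnegative variables $w$ and $\lambda$, and free variables $v$ and $m$. For each node $g$ with $t_g<H$ there is a variable $\lambda_{gao,y'}$ for every $a$, every $o$ and every $y'\in Y_{t_g+1}(o)$. The weights satisfy
$$
w_\varnothing=1,\qquad \sum_a w_{g,a}=w_g,\qquad w_{gao}=w_{g,a},\qquad \sum_{y'}\lambda_{gao,y'}=w_{g,a}.
$$
For all nodes $g$, states $x$ and $x'$, actions $a$ and budgets $j$, we require
$$
v_g(x,j)\le\sum_a\Big[w_{g,a}\,r(x,a)+\sum_{x'}P(x'\mid x,a)\,m_{g,a}(x',j)\Big], \tag{2}
$$
$$
m_{g,a}(x',j)\le(1-\delta_g)\,v_{gax'}(x',j)+\delta_g\sum_{y'}\lambda_{gax',y'}\,y'_j, \tag{3}
$$
$$
m_{g,a}(x',j)\le(1-\delta_g)\,v_{gao}(x',j-1)+\delta_g\,w_{g,a}\qquad(j\ge1,\ o\in B(x')\setminus\{x'\}). \tag{4}
$$
Terms with coefficient $1-\delta_g=0$ are omitted. If $t_g=H$, we replace (3) and (4) by $m_{g,a}=0$. Finally, we require $v_\varnothing(s,j)\ge y_j$ for all $j$.

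Pruning enters through the last term of (4). When a cut falls on a lie, the corresponding certificate entry is replaced by $1$.

**Algorithm 1 (Planning with memory pruning).**

1. For $t=H,\dots,1$ and each $s$, let $Y_t(s)$ be the set of $y\in\mathcal G$ for which $\mathrm{LP}(t,s,y)$ is feasible. Store one solution for each such $y$.
2. Choose $y\in Y_1(s_1)$ with the largest $y_k$, and set $\hat V=y_k$. Start the controller at the root of the solution stored for $(1,s_1,y)$.
3. At node $g$, the controller plays $a$ with probability $w_{g,a}/w_g$.
4. After seeing the next display $o$, it cuts with probability $\delta_g$.
   - Without a cut, it moves to node $gao$.
   - With a cut, it draws $y'$ with probability $\lambda_{gao,y'}/w_{g,a}$. It then moves to the root of the solution stored for $(t_g+1,o,y')$.

## B Proofs

### B.1 Proof of Theorem 3.1

**Lemma B.1 (Pruning cannot lower the certificate).** *Let $\pi$ be any policy, and let $h$ be a displayed history ending with $s$ at step $t$. Some $y\in Y_t(s)$ satisfies $y_j\ge\alpha_h(s,j)-(H-t+1)\eta$ for all $j$.*

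*Proof.* We use backward induction on $t$. Put $e=(H-t)\eta$. Let $w_g$ and $w_{g,a}$ be the products of the action probabilities of $\pi$ along $g$ and $ga$, starting from $h$. Set
$$v_g=w_g(\alpha_{hg}-e).$$
For $t_g<H$, set
$$
m_{g,a}(x',j)=w_{g,a}\Big(\min_{o\in B_j(x')}\alpha_{hgao}\big(x',j-\mathbf 1[o\ne x']\big)-e\Big).
$$
By induction, some $y'\in Y_{t_g+1}(o)$ has $y'_j\ge\alpha_{hgao}(o,j)-e$ for all $j$. Put all the weight of $\lambda_{gao,\cdot}$ on this $y'$.

Constraint (2) follows from (1). Constraint (3) follows from the choice of $y'$. Constraint (4) holds because $\alpha\le1$. Finally, round $\alpha_h(s,\cdot)-e$ down to multiples of $\eta$. The resulting vector $y$ lies in $\mathcal G$ and meets the root constraint. ∎

**Lemma B.2 (The price of pruning).** *The controller started from $y\in Y_1(s_1)$ satisfies $J_k(\hat\pi)\ge y_k-k\delta-H(1-\delta)^{L-1}$.*

*Proof.* Fix an adversary. Call it *caught* when a cut falls on a lie. Define a modified payoff that stops the play at the first catch and then adds $1$ to the rewards collected so far.

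We claim the following. Suppose the controller is at a node $g$ with $w_g>0$, the true state is $x$, and $j$ lies remain. Then the expected modified payoff still to come is at least $v_g(x,j)/w_g$.

We use backward induction on time, over all stored solutions. At step $H$ the claim is (2). At an earlier step, condition on an action $a$ with $w_{g,a}>0$ and on the next state $x'$.

- If the display is truthful, induction and the root constraints bound the continuation from below by the right side of (3), divided by $w_{g,a}$.
- If the display is a lie, induction and the bonus for a catch bound it from below by the right side of (4), divided by $w_{g,a}$.

In both cases the continuation is at least $m_{g,a}(x',j)/w_{g,a}$. If $w_{g,a}=0$, all weights below $ga$ vanish, and (2) and (3) give $m_{g,a}\le0$. Averaging over $a$ and $x'$ and applying (2) proves the claim.

The expected modified payoff is therefore at least $y_k$. Rewards are nonnegative, so the true payoff is at least the modified payoff minus the indicator of a catch.

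To bound the probability of a catch, generate the cuts from independent coins of bias $\delta$, each tossed after its display. The decision to lie at a step is independent of that step's coin. Hence the expected number of lies that coincide with a successful coin is at most $k\delta$. A forced cut requires $L-1$ consecutive failures, which happens somewhere with probability at most $H(1-\delta)^{L-1}$. ∎

*Proof of the theorem.* Lemma B.1, applied to an optimal policy, gives $\hat V\ge V_k-H\eta$. Lemma B.2 gives
$$V_k\ge J_k(\hat\pi)\ge\hat V-k\delta-H(1-\delta)^{L-1}.$$
Both error bounds follow.

There are $H|\mathcal S||\mathcal G|$ linear programs, each with $n^{O(L)}|\mathcal G|$ variables and constraints, and $|\mathcal G|=(2/\eta+1)^{k+1}$. Choose
$$
1/\eta=\lceil3H/\varepsilon\rceil,\qquad 1/\delta=\lceil3k/\varepsilon\rceil,\qquad L=1+\lceil\delta^{-1}\ln(3H/\varepsilon)\rceil.
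$$
Each of the three terms is then at most $\varepsilon/3$, and the running time is as stated. ∎

### B.2 Proof of Theorem 3.2

**Membership in PSPACE.** Write the right side of (1) as $\Phi(p,\beta)$, where $p$ is the action distribution and $\beta=(\beta_{a,o})$ is the family of successor vectors. The map $\Phi$ is monotone in $\beta$ and nonexpansive in the sup norm.

Take an integer $1/\eta>4H/\varepsilon$. Restrict vector entries to multiples of $\eta$ in $[0,1]$, and probabilities to multiples of $\eta/|\mathcal A|$. Let $C_{H+1}=\{0\}$. Let $C_t$ contain the grid vectors dominated by some $\Phi(p,\beta)$ with $p$ on the grid and all $\beta_{a,o}\in C_{t+1}$.

By induction, every member of $C_t$ is dominated by the certificate of some policy. Conversely, every certificate at step $t$ exceeds some member by at most $2(H-t+1)\eta$. Membership in $C_t$ can be decided by enumerating $p$ and $\beta$ and recursing. The recursion has depth $H$ and uses polynomial space per level. Enumerating $C_1$ thus approximates $V_k$ within less than $\varepsilon/2$.

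**The source problem.** We use the following consequence of public-coin, perfectly complete interactive proofs for PSPACE (Shamir, 1992) and the Cook–Levin reduction; see also Condon et al. (1997).

> A 3-CNF $\varphi$ has variables $b_1,\dots,b_N$, which are set in order. Each is marked as either chosen by a player or set by a fair coin. It is PSPACE-hard to distinguish the case where the player can satisfy $\varphi$ with probability $1$ from the case where every strategy succeeds with probability at most $1/2$.

We may assume that each clause has three distinct variables and that $b_N$ does not occur in $\varphi$.

**The construction.** We first use rewards in $[-1,1]$. Unspecified rewards are zero. To *end* means to enter an absorbing state.

The actions are two *moves*, $0$ and $1$, and two *exits*, `stop` and `quit`. A move at stage $t$ determines a value $b'$ for $b_{t+1}$. This value is the move itself if that variable is chosen, and a fair coin otherwise.

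For $0\le t\le N$ and $b\in\{0,1\}$ there is a group of states $G_{t,b}$. It consists of a *center* and the following weighted *leaves*.

| Leaf | Present when | Weight | Effect of a move | Effect of an exit |
|---|---|---|---|---|
| Bet on $\ell$, for each literal $\ell$ of $b_1,\dots,b_t$ | always | $1$ | Reward $-1$. Go to the bet on $\neg\ell$ in $G_{t+1,b'}$, or end if $t=N$. | `stop` enters the guessing game. `quit` ends. |
| Setter | $t<N$ | $1$ | Reward $-1$. Go to the bet on "$b_{t+1}=b'$" in $G_{t+1,b'}$. | End. |
| Clause $C$, for each clause | $t=N-1$ | $3$ | Reward $-1/3$. Go to the bet on a uniform literal of $C$ in $G_{N,b'}$. | End. |
| Two guards | $t<N$ | $N+1$ each | End. | End, with reward $-1$ for `stop` at the first guard and for `quit` at the second. |

The *guessing game* enters one of two states $g_0,g_1$ uniformly at random. At $g_c$, move $c$ earns $1$, the other move earns $-1$, and exits earn $0$. The play then ends.

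Let $\Omega_t$ be the total leaf weight in a group of stage $t$. Put
$$p=\frac1{2\sum_t\Omega_t},\qquad M_{-1}=1,\qquad M_t=M_{t-1}-p\,\Omega_t\ge\tfrac12 .$$
To *draw from* a group of stage $t$ is to enter each leaf of weight $\omega$ with probability $\omega p/M_{t-1}$, and the center otherwise.

The start state draws from $G_{0,0}$. At a center of stage $t<N$, an exit ends the play. A move there earns $p(t+1)/M_t$ and draws from $G_{t+1,b'}$. Centers of stage $N$ end the play. Horizon $H=N+3$ suffices.

For $t<N$, a center can be displayed as any of its leaves, and each leaf as its center. The states $g_0$ and $g_1$ can be displayed as each other. No other lies are allowed.

This relation is a disjoint union of stars. Place the centers of the stars four units apart on a line. Place the leaves of each star at distinct offsets in $\{\pm1\}^{O(\log n)}$ from its center. The perturbation sets are then exactly the $\ell_\infty$ balls of radius $1$.

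**Completeness.** Suppose the player can always satisfy $\varphi$. The agent reads the assignment from the displayed groups and acts as follows.

- At a displayed center, it follows the winning strategy.
- At a bet on a true literal, it plays `stop` and then guesses the displayed bit.
- At a bet on a false literal, it plays `quit`.
- At any other leaf, it plays an exit that carries no penalty there.

Once the lie is spent, a true bet is worth $1$ and a false bet is worth $0$. While the lie is unspent, the leaves have the following values.

- A true bet is worth at least $-1$, whether it is displayed truthfully or as the center.
- A false bet is worth $0$ if displayed truthfully, and $-1+1=0$ otherwise.
- Setters and guards are worth $0$.
- A clause leaf is worth at least $0$, since at least one of its three literals is true.

A lie at a center makes the agent exit, with reward $0$. Without such a lie, the reward $p(t+1)/M_t$ offsets the $t+1$ true bets in the next group. By backward induction every center is worth at least $0$, so $V_1\ge0$.

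**Soundness.** Suppose every strategy satisfies $\varphi$ with probability at most $1/2$. Fix a policy $\pi$.

Consider the *reference process*, in which only centers are drawn and all displays are truthful. Expectations below refer to this process. Let $I_t$ indicate that it reaches stage $t$. Put
$$P_t=\mathbb E I_t,\qquad Q_t=P_t-P_{t+1},\qquad Q=\sum_{t<N}Q_t=1-P_N.$$

Let $h$ be its history up to, but not including, the display at stage $t$, together with the value of $b_t$. Against an adversary who does not lie at centers, the real play has history $h$ and draws a given leaf of weight $\omega$ with probability $\omega p\Pr(h)$. It has history $h$ and draws the center with probability $M_t\Pr(h)$.

Suppose the bet on $\ell$ is displayed truthfully after $h$. Let $y^0$ and $y^1$ be the agent's worst-case values from there, with zero lies and one lie remaining. Define
$$x_t(\ell)=\max(y^0,0).$$

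We claim that $y^1\le-x_t(\ell)$. Clearly $y^1\le y^0$, so it suffices to show that $y^0+y^1\le0$. We check this for each action.

- After `quit`, both values are zero.
- After `stop`, flipping the display in the guessing game negates the expected reward.
- After a move, both values are at most $-1+1=0$.

This proves the claim. It also shows that every bet is worth at most $0$ while the lie is unspent. Hence so is every truthfully displayed setter, clause or guard.

Let $T_i$ and $F_i$ be the true and false literals of $b_i$, and put $X_t^i=\mathbb E[I_t\,x_t(T_i)]$. The adversary displays the center at the following leaves of stages $t<N$:

- all false bets, setters and guards;
- one falsified clause, if there is one.

It displays all other leaves truthfully and then plays optimally.

After a lie and a move at a bet, setter or clause, the true state is a bet of the next stage. The displayed history is the same as if that bet had been drawn from the center, and the move and $b'$ have their reference law. The lie is spent, so this bet is worth at most its value $x_{t+1}$.

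The contributions of variable $i$ to the expected reward, divided by $p$, are therefore bounded as follows.

| Source | Upper bound |
|---|---|
| Setter at stage $i-1$ | $X_i^i-P_i$ |
| True bet at stage $t$, for $i\le t\le N$ | $-X_t^i$ |
| False bet at stage $t$, for $i\le t<N$ | $Q_t+X_{t+1}^i-P_{t+1}$ |
| False bet at stage $N$ | $-\mathbb E[I_N\,x_N(F_i)]$ |
| Its share of the center rewards | $\sum_{t=i}^N P_t$ |

The term $Q_t$ covers exits, after which a bet earns at most $1$. The sum telescopes, and it is at most
$$Q-\mathbb E[I_N\,x_N(F_i)].$$

The guards contribute $-(N+1)Q$. A falsified clause consists of three distinct false literals, so the clause leaves contribute at most
$$
\sum_i\mathbb E[I_N\,x_N(F_i)]-\Pr[I_N=1,\ \varphi\text{ is false}].
$$
The reference process, completed arbitrarily after an exit, is a strategy for the source problem. The last probability is therefore at least $1/2-Q$. Adding all contributions gives
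$$
J_1(\pi)/p\le NQ-(N+1)Q-(1/2-Q)=-1/2 .
$$

Finally, replace every reward $r$ by $(r+1)/(2H)$. This meets our normalization and leaves a gap of $p/(4H)=1/\mathrm{poly}(n)$. ∎

### B.3 Proof of Theorem 3.3

Let $\psi$ be a 3-CNF on $N=d^2$ variables, arranged as rows $\xi_1,\dots,\xi_d\in\mathbb F_2^d$. For $z=(u,v)\in Z=\mathbb F_2^d\times\mathbb F_2^d$, define
$$T_t(z)=\sum_{i\le t}u_i\langle\xi_i,v\rangle\in\mathbb F_2 .$$
Variable $(i,j)$ equals $T_d(e_i,e_j)$. By bilinearity, for every $(u',v')\in Z$ we have
$$T_t(z)=\sum_{j=1}^4T_t(z_j),$$
where the four points $z_j$ are
$$
(u+u',v+v'),\quad(u+u',v'),\quad(u',v+v'),\quad(u',v'). \tag{5}
$$
If $(u',v')$ is uniform, each $z_j$ is uniform.

We build an instance in which every play ends with a single payoff in $[-1,1]$.

**Runs.** The actions are `pass` and the pairs $(\xi,c)\in\mathbb F_2^d\times\mathbb F_2$. Wherever a pair is needed, `pass` is read as $(0,0)$. The play consists of $\Gamma$ runs, counted in the state, and ends with payoff $0$ after the last one. A run has rounds $t=1,\dots,d$.

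1. A round begins at an *ask state* $(t,z)$, where the challenge $z\in Z$ is uniform.
2. The action $(\xi,c)$ announces row $t$ and a claimed value of $T_t(z)$. With probability $1/2$ it leads to the *record state* $\rho=(t,z,\xi,c)$. Otherwise it leads to a uniformly random *audit* of $\rho$. There is one audit for each test listed below.
3. At $\rho$, `pass` ends the play with payoff $-1$. Any other action starts the next round, or the next run if $t=d$.
4. An audit may be displayed as $\rho$. At an audit, `pass` starts the next run. Any other action enters the *trap* with probability $4/5$ and executes the test with probability $1/5$.

Ask and record states cannot be perturbed.

**The trap.** A uniform bit is displayed in seven consecutive states, and each display may be flipped by a lie. The agent then names the bit. The payoff is $0$ if it is right and $-1$ otherwise.

Against three lies, majority voting is always right. With four lies, the adversary can display $0001111$ for either bit, which gives expected payoff $-1/2$.

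**Tests.** Add a state $q_z$ for each $z\in Z$, used only as a display. Let $h$ be a displayed history that ends in a record state. Define $x_h(z,b)$ as the probability that the agent, after acting at $h$ and then being shown $q_z$, plays an action with $c=b$. Thus $x_h(z,0)+x_h(z,1)=1$.

The tests at $\rho=(t,z,\xi,c)$ are the following inequalities.

- **Announcement.** $x_h(z,c)-1\ge0$.
- **Start** (for $t=1$). For every $z'$: $x_h(z',T_1(z'))-1\ge0$.
- **Self-correction.** For every $z'$, every quadruple (5) for $z'$, and all bits $b_1,\dots,b_4$:
$$x_h\Big(z',\sum_jb_j\Big)+\sum_jx_h(z_j,1+b_j)-1\ge0 .$$
- **Link** (for $t<d$). For every next challenge $z^*$, every $z'=(u,v)$ and every bit $b$:
$$\mathbb E\big[x_{h'}\big(z',\,b+u_{t+1}\langle\xi_{t+1},v\rangle\big)\big]-x_h(z',b)\ge0 .$$
Here $h'$ extends $h$ by the agent's action, the ask state $(t+1,z^*)$, the agent's announcement, and the resulting record state.
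- **Clause** (for $t=d$). For every clause, the sum of $x_h((e_i,e_j),b)$ over its literals "variable $(i,j)$ equals $b$", minus $1$, is at least $0$.

Each left side has at most six terms, counting the constant. To execute a test, pad it with zeros to six terms and choose one uniformly.

- A constant is paid at once.
- A term $\pm x_h(z',b)$ leads to a hidden state that may be displayed as $q_{z'}$. This state pays $\pm1$ if $c=b$, and $0$ otherwise.
- The first term of a link test passes through hidden copies of the next ask state and record state before its query. These copies may be displayed as the originals. The copy of the record state proceeds to the query under every action.

Displaying the audit and all hidden states in these ways takes at most four lies. There are $2^{O(d)}$ tests, states and actions per run.

**Completeness.** Suppose $\psi$ is satisfiable. The agent announces a satisfying assignment and the correct values $c$. It never passes at a displayed record state, and it always passes at a displayed audit. It answers $q_z$ with $T_t(z)$, where $t$ is the round of the last record state displayed. It treats each hidden state as if its false display had been shown, and it votes by majority in the trap.

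A test or trap is then entered only after a lie at an audit. The trap pays $0$, since at most three lies remain. Every test holds, so its expected payoff is nonnegative. Hence $V_4\ge0$.

**Soundness.** Suppose $\psi$ is unsatisfiable, and fix a policy. Let $\tau>0$ be a small absolute constant. The constants in $O(\tau)$ below are absolute.

Call a history $h$ ending in a record state *bad* if one of the following holds:

- the agent passes at $h$ with probability at least $\tau$;
- some test at $h$ has left side at most $-90\tau$.

The adversary is truthful until the first of three *decisive events* occurs.

1. The agent passes at a true record state. The payoff is $-1$.
2. The agent fails to pass at a truthfully displayed audit. The adversary uses its four lies if the trap is entered. The expected payoff is at most $\frac45(-\frac12)+\frac15=-\frac15$.
3. The true state is an audit such that, at the history $h$ obtained by displaying its record state, its test has left side at most $-90\tau$ and the agent passes with probability less than $\tau$. The adversary displays the record state and then all the false displays of the test.

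In the third case, a test enters the payoff with coefficient $\frac15\cdot\frac16$, and the trap pays at most $0$. Conditional on any action at $h$, the left side of a test has absolute value at most $6$. After a pass the payoff is at most $1$. The expected payoff is therefore at most
$$-\frac{90\tau}{30}+\tau\Big(1+\frac6{30}\Big)\le-\tau .$$

Thus every decisive event has conditional expected payoff at most $-\tau$, and plays without one pay $0$. We now show that each run contains a decisive event with probability at least $2^{-O(d)}$, whatever happened in earlier runs.

For a history $h$ in round $t$, compute $T_t$ from the rows announced in the current run. Define the errors
$$E_h(z)=x_h(z,1+T_t(z)),\qquad \bar E_h=\frac1{|Z|}\sum_{z}E_h(z).$$
If $h$ is not bad, apply self-correction with $b_j=T_t(z_j)$ and average over the quadruples. This gives
$$E_h(z)\le4\bar E_h+90\tau\qquad\text{for every }z. \tag{6}$$

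Call $h$ *faithful* if it is not bad and $\bar E_h\le1/20$. In round $1$, the start tests make every history either bad or faithful.

No history in round $d$ is faithful. Indeed, the announced assignment falsifies some clause. By (6), the three terms of its test would sum to at most $3/5+O(\tau)$, which makes the history bad.

*Claim. Let $h$ be faithful in a round $t<d$. Let $h'$ be the next history ending in a record state, conditioned on no pass at $h$ and no audit. Then $h'$ is bad or faithful with probability at least $\tau$.*

We may assume that $h'$ is bad with probability less than $\tau$. Conditioning on no pass changes the law used in the link tests by at most $\tau$ in total variation.

Apply the link tests with $b=T_t(z')$, and average over $z'$ and $z^*$. This gives
$$\mathbb E\,\bar E_{h'}\le\bar E_h+O(\tau). \tag{7}$$
Next apply them with $z'=z^*$ and $b=1+T_t(z^*)$, and average over $z^*$. This gives
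$$\mathbb E\,E_{h'}(z^*)\ge\bar E_h-O(\tau). \tag{8}$$

If $h'$ is not bad, the announcement test leaves two possibilities.

- The announced bit equals $T_{t+1}(z^*)$, and $E_{h'}(z^*)\le90\tau$.
- The announced bit is wrong, and $E_{h'}(z^*)\ge1-90\tau$. Then (6) gives $\bar E_{h'}\ge1/5$.

Consequently, (8) implies
$$\Pr[\bar E_{h'}\ge1/5]\ge\bar E_h-O(\tau).$$
We also have the pointwise inequality
$$\bar E_{h'}\ge\tfrac1{20}\mathbf 1[\bar E_{h'}>\tfrac1{20}]+\tfrac3{20}\mathbf 1[\bar E_{h'}\ge\tfrac15].$$
Taking expectations and using (7), we obtain
$$\Pr[\bar E_{h'}>1/20]\le17\,\bar E_h+O(\tau)\le0.85+O(\tau).$$
For small $\tau$, the history $h'$ is therefore faithful with probability at least $0.1$. This proves the claim.

From a faithful history, the next record state is reached without a pass or an audit with probability at least $1/4$. By the claim, and since round $d$ has no faithful history, a run reaches a bad history in this way with probability at least $(\tau/4)^d$.

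Consider the possible first bad histories $h$ of the run. If the agent passes at $h$ with probability at least $\tau$, then event 1 occurs with probability at least $\tau\Pr(h)$. Otherwise some test is violated. Its audit is drawn in place of the record state with probability at least $2^{-O(d)}\Pr(h)$, which is event 3. These events are disjoint for different $h$. So the run contains a decisive event with probability at least $2^{-O(d)}$.

Choose $\Gamma=2^{O(d)}$ large enough that a decisive event occurs with probability at least $1/2$. Then $V_4\le-\tau/2$.

Replacing each payoff $f$ by $(f+1)/2$ meets our normalization and leaves a gap of $\tau/4$. Set $\varepsilon_0=\tau/10$. The instance has size $n=2^{O(d)}$ and can be built in time $2^{O(d)}$. An $n^{o(\log n)}$-time approximation within $\varepsilon_0$ would decide $\psi$ in time $2^{o(d^2)}=2^{o(N)}$, contradicting ETH. ∎
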